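# A Short Proof of the Error Bound for the Region-Dividing Approach to Robust Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

A short proof is given of Oishi's error bound for the region-dividing approach to robust semidefinite programming. The constraint depends polynomially on a parameter in a polytope, the problem is strictly feasible with bounded level sets, and the division is sufficiently fine. The proof uses a bounded multiplier that makes the dilated inequality block diagonal at the center of a subregion. The triangle inequality then reaches the vertices. The original bound follows with a constant that is no larger and under a weaker restriction on the division. In the same setting, a rescaling shows that the error is of second order in the radius of the division. An example shows that this order cannot be raised in general.

**Keywords:** robust semidefinite programming, linear matrix inequalities, matrix dilation, error bound.

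## 1. Introduction

A robust semidefinite programming (SDP) problem requires a linear matrix inequality (LMI) to hold for all values of an uncertain parameter [1, 2]. Such a problem is normally replaced by a conservative one with finitely many LMIs. Emoto–Oishi [3] do this by dividing the parameter region into polytopes and imposing a dilated LMI at the vertices, with one free multiplier for each polytope. Oishi [8, Theorem 9] proved that, under Assumption 1 below, the error of a sufficiently fine division is at most an explicit constant times its maximum radius $r$. Later work treats sparse dilations [10], functional variables [9], and sum-of-squares approximations on a divided region [6].

The proof in [8] moves the origin to the center of a subregion by a congruence and takes a multiplier of size $1/r$. With so large a multiplier, the LMI at a vertex is not a small perturbation of the LMI at the center. It is therefore split into blocks and analyzed by a singular-value estimate, diagonal dominance, and a Schur complement.

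The aim of this paper is to remove that analysis. We choose a multiplier that *cancels* the off-diagonal blocks at the center. It stays bounded as $r\to0$, so one norm estimate suffices. We also write the dilated LMI as a polynomial identity, in which the freedom to move the origin and rescale the parameter can be read off. The rescaling yields a second-order bound.

Several ingredients are borrowed. Working at a center, and finishing with a perturbed problem whose value is convex, come from [8]. Overwriting blocks by a free multiplier is familiar from the proof of the projection lemma [4]. Passing between semidefinite matrices and polynomial identities is the Gram-matrix technique [11, 12], and a link between dilation and sums of squares appears in [6]. Separating the affine part of a function to gain an order is standard in interval analysis [7]. No result of these works is assumed in our proofs.

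The proof in [8] is the simplest earlier one known to us, and the only one with which we make a detailed comparison. As we recall it, the proof in [10] follows the same pattern, but we have not rechecked the full texts of [6, 9, 10]. We know of no earlier second-order bound for this approximation.

Section 2 fixes the setting. Section 3 proves Oishi's theorem. Section 4 derives the second-order bound, Section 5 gives the example, and Section 6 concludes.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the largest singular value of a matrix. The relation $A\succeq B$ means that $A-B$ is positive semidefinite, and $A\succ B$ that it is positive definite. For a multi-index $\alpha$, put $\theta^\alpha=\theta_1^{\alpha_1}\cdots\theta_p^{\alpha_p}$ and $|\alpha|=\alpha_1+\cdots+\alpha_p$. The $i$th unit multi-index is $e_i$. A polynomial has *degree at most* $d=(d_1,\dots,d_p)$ if its degree in the $i$th variable is at most $d_i$ for every $i$.

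## 2. Robust Semidefinite Programming and Its Approximation

### 2.1. The problem

Let $\Theta\subset\mathbb R^p$ be a polytope with nonempty interior. Let $E(x)$ and $F(x,\theta)$ be real symmetric matrices, affine in $x\in\mathbb R^n$. The matrix $F$ is $m\times m$ and is a polynomial of degree at most $d$ in $\theta$. For $\epsilon\ge0$, consider

$$
P_\epsilon:\quad \text{minimize } c^{\mathrm T}x\quad\text{subject to}\quad E(x)\succeq O,\quad F(x,\theta)\succeq\epsilon I\quad(\forall\theta\in\Theta).
$$

The robust SDP problem $P$ is the case $\epsilon=0$. As in [8], we assume the following throughout.

**Assumption 1.**

(a) Some $x$ satisfies $E(x)\succ O$ and $F(x,\theta)\succ O$ for all $\theta\in\Theta$.

(b) For every real $\gamma$, the feasible points of $P$ with $c^{\mathrm T}x\le\gamma$ form a bounded set. □

### 2.2. The region-dividing approach

Index block rows and columns by the multi-indices $0\le\alpha\le d$, with $\alpha=0$ first. Let $M(\theta)$ be the block column with entries $\theta^\alpha I_m$. For $\alpha\ne0$, let $i(\alpha)$ be the largest $i$ with $\alpha_i>0$.

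The matrix $H(v)$, $v\in\mathbb R^p$, has one block column for each $\alpha\neq0$. With $i=i(\alpha)$, this column has $I_m$ in row $\alpha$, has $-v_iI_m$ in row $\alpha-e_i$, and is zero elsewhere. This is the matrix $H$ of [8]. By definition,

$$
\text{block $\alpha$ of } M(s)^{\mathrm T}H(v)\ \text{ is }\ (s_i-v_i)\,s^{\alpha-e_i}I_m,\qquad i=i(\alpha). \tag{1}
$$

Let $\Phi(\theta)=\sum_\alpha\Phi_\alpha\theta^\alpha$ be a symmetric $m\times m$ matrix polynomial of degree at most $d$. Write $\Phi_*$ for the block row of the $\Phi_\alpha$ with $\alpha\ne0$, and $\Phi_*^a$ for the corresponding row of the polynomial $\Phi(a+\theta)$. Set

$$
G=\begin{bmatrix}2\Phi_0&\Phi_*\\ \Phi_*^{\mathrm T}&O\end{bmatrix},\qquad\text{so that}\qquad M(s)^{\mathrm T}GM(t)=\Phi(s)+\Phi(t).
$$

We say that $\Phi$ is *certified on* a finite set $V\subset\mathbb R^p$ if there is one matrix $W$, the *multiplier*, such that

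$$
S(v):=G+H(v)W^{\mathrm T}+WH(v)^{\mathrm T}\succeq O\qquad(\forall v\in V). \tag{2}
$$

In that case $\Phi\succeq O$ on the convex hull of $V$. Indeed, $S$ is affine in $v$, and $M(v)^{\mathrm T}S(v)M(v)=2\Phi(v)$ by (1).

A *division* $\Delta$ is a finite family of convex polytopes, called *subregions*, whose union is $\Theta$ and whose interiors are nonempty and pairwise disjoint. The *radius* of a subregion $\Theta'$ is $\min_{a\in\Theta'}\max_{\theta\in\Theta'}\max_i|\theta_i-a_i|$, and a minimizing $a$ is a *center*. We denote the largest radius in $\Delta$ by $r$. Every vertex of a subregion is thus within Euclidean distance $\sqrt p\,r$ of its center.

The approximate problem is

$$
\begin{aligned}
P(\Delta):\quad&\text{minimize } c^{\mathrm T}x\\
&\text{subject to } E(x)\succeq O,\ \ F(x,\cdot)\text{ is certified on the vertex set of each subregion.}
\end{aligned}
$$

Its optimal value, understood as an infimum, is written $\min P(\Delta)$. It is at least $\min P$.

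## 3. The Error Bound

### 3.1. The constants

We use the constants of [8]. Fix $0<\epsilon_1<\epsilon_0$ such that $P_\epsilon$ is strictly feasible for $0\le\epsilon\le\epsilon_0$. Fix $v_0\ge\min P_{\epsilon_0}$, and let $X$ be the compact set of feasible points of $P$ with $c^{\mathrm T}x\le v_0$. For $0\le\epsilon\le\epsilon_0$, the problem $P_\epsilon$ has a minimizer in $X$. Let $U$ satisfy

$$
\|F_*^a(x)\|\le U\qquad(\forall x\in X,\ \forall a\in\Theta),
$$

where $F_*^a(x)$ is $\Phi_*^a$ for $\Phi=F(x,\cdot)$.

The value $\min P_\epsilon$ is nondecreasing in $\epsilon$. It is also convex, because the constraints are jointly convex in $(x,\epsilon)$. Let $g$ be an upper bound on its left derivative at $\epsilon_1$. Then $g\ge0$, and no chord over a subinterval of $[0,\epsilon_1]$ has slope greater than $g$. Hence

$$
\min P_\epsilon-\min P\le g\epsilon\qquad(0\le\epsilon\le\epsilon_1). \tag{3}
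$$

### 3.2. Proof of the bound

We first observe that certification does not depend on the origin or the unit of the parameter. The case $\tau=1$ is Lemma 6 of [8].

**Lemma 2.** *Let $a\in\mathbb R^p$ and $\tau>0$. Then $\Phi(\theta)$ is certified on $V$ if and only if $\Phi(a+\tau\theta)$ is certified on $(V-a)/\tau$.*

*Proof.* Condition (2) says that $S(v)=C_v^{\mathrm T}C_v$ for some square matrices $C_v$. Multiply this equation by $M(s)^{\mathrm T}$ on the left and $M(t)$ on the right. No information is lost, since the blocks become the coefficients of distinct monomials $s^\alpha t^\beta$. By (1), certification is therefore equivalent to the solvability of the polynomial identities

$$
\Phi(s)+\Phi(t)+\sum_{i=1}^p\Big[(s_i-v_i)W_i(s,t)+(t_i-v_i)W_i(t,s)^{\mathrm T}\Big]=R_v(s)^{\mathrm T}R_v(t)\qquad(\forall v\in V).
$$

Here $R_v=C_vM$ is an arbitrary matrix polynomial of degree at most $d$. The polynomial $W_i$ collects the blocks of $W$ in the columns $\alpha$ with $i(\alpha)=i$. It is an arbitrary matrix polynomial of degree at most $(d_1,\dots,d_{i-1},d_i-1,0,\dots,0)$ in $s$ and at most $d$ in $t$, and is zero if $d_i=0$.

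Substituting $a+\tau s$, $a+\tau t$, $a+\tau v$ for $s,t,v$ preserves these degree bounds. It multiplies $s_i-v_i$ and $t_i-v_i$ by $\tau$, which is absorbed in $W_i$. The inverse substitution has the same form. □

The next lemma contains the only matrix estimate that we need.

**Lemma 3.** *Let every point of $V$ be within Euclidean distance $\rho\le1/2$ of a point $a$. If $\|\Phi_*^a\|\le u$ and $\Phi(a)\succeq2\rho uI$, then $\Phi$ is certified on $V$.*

*Proof.* By Lemma 2 we may take $a=0$. Put $\epsilon=2\rho u\le u$ and

$$
W=\begin{bmatrix}-\Phi_*\\ \epsilon I\end{bmatrix}.
$$

Then $\|W\|\le u+\epsilon\le2u$. Since $H(0)=[\,O\ \ I\,]^{\mathrm T}$,

$$
S(0)=\begin{bmatrix}2\Phi(0)&O\\ O&2\epsilon I\end{bmatrix}\succeq2\epsilon I .
$$

Each column of $H(v)-H(0)$ has at most one nonzero entry, so its rows are mutually orthogonal. Each row contains each of $-v_1,\dots,-v_p$ at most once. Thus $\|H(v)-H(0)\|\le\|v\|$. For $v\in V$ this gives

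$$
\|S(v)-S(0)\|\le2\|v\|\,\|W\|\le4\rho u=2\epsilon,
$$

and hence $S(v)\succeq O$. □

We can now prove the theorem. Its second assertion is Theorem 9 of [8].

**Theorem 4.** *Let Assumption 1 hold, and let $\epsilon_1,U,g$ be as in Section 3.1. If the maximum radius $r$ of a division $\Delta$ satisfies $r\le1/(2\sqrt p)$ and $2\sqrt p\,Ur\le\epsilon_1$, then*

$$
\min P(\Delta)-\min P\le2\sqrt p\,gU\,r .
$$

*In particular, if*

$$
r\le\min\left\{\frac{2\epsilon_1}{(U+\sqrt{pm})^2},\ \frac1{p+1}\right\},
$$

*then*

$$
\min P(\Delta)-\min P\le\frac{g(U+\sqrt{pm})^2}{2}\,r .
$$

*Proof.* Put $\epsilon=2\sqrt p\,Ur$ and take a minimizer $x\in X$ of $P_\epsilon$. Apply Lemma 3 to $F(x,\cdot)$ at a center of each subregion, with $\rho=\sqrt p\,r$ and $u=U$. It shows that $x$ is feasible for $P(\Delta)$. So $\min P(\Delta)\le\min P_\epsilon$, and (3) gives the first assertion.

The second follows from the first, because $g\ge0$, $\ 2\sqrt p\le p+1$, and $2\sqrt p\,U\le(U+\sqrt{pm})^2/2$. □

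### 3.3. Relation to the original proof

The multiplier in [8] has the form $\lambda H(0)$. This is the usual choice in Finsler's lemma; see also [5]. It leaves the off-diagonal block $\Phi_*$ in place and must dominate it. When $\Phi(0)=\epsilon I$, this requires $\lambda\ge\|\Phi_*\|^2/(4\epsilon)$. For $\epsilon$ of order $r$, the difference $S(v)-S(0)$ then has order one, while the available margin has order $r$. A norm estimate cannot succeed, which is why Lemma 7 of [8] needs a blockwise analysis.

In Lemma 3 the block $\Phi_*$ is cancelled, and $S(v)-S(0)$ has order $r$. The block splitting, the diagonal dominance argument, and the Schur complement all disappear.

For the change of origin, [8] uses a congruence matrix and a second matrix that must be shown to be independent of the parameter. Neither occurs in Lemma 2.

## 4. A Second-Order Bound

This section is not needed for Theorem 4. It applies the same two lemmas to the nonlinear part of $F$ alone.

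**Theorem 5.** *Let Assumption 1 hold, and let $\epsilon_1,U,g$ be as in Section 3.1. If $r\le1/(2\sqrt p)$ and $8pUr^2\le\epsilon_1$, then*

$$
\min P(\Delta)-\min P\le8p\,gU\,r^2 .
$$

*Proof.* Put $\tau=2\sqrt p\,r\le1$ and $\eta=\tau^2U$, so that $2\eta=8pUr^2$. Let $x\in X$ minimize $P_{2\eta}$. By (3), it is enough to show that $x$ is feasible for $P(\Delta)$.

Fix a subregion with center $a$ and vertex set $V'$. By Lemma 2, we have to certify $\Phi(\theta)=F(x,a+\tau\theta)$ on $V=(V'-a)/\tau$. For $v\in V$ we have $\|v\|\le1/2$ and $\Phi(v)\succeq2\eta I$.

Let $N$ be the sum of the terms of $\Phi$ with $|\alpha|\ge2$. The row $N_*$ is obtained from $F_*^a(x)$ by multiplying each block by $0$ or by $\tau^{|\alpha|}\le\tau^2$. Hence $\|N_*\|\le\eta$. Lemma 3, applied at the origin with $\rho=1/2$ and $u=\eta$, certifies both $\eta I+N$ and $\eta I-N$ on $V$.

In particular, $N\preceq\eta I$ on $V$. The affine polynomial $L=\Phi-N-\eta I$ is therefore positive semidefinite on $V$. It is certified there as well, since for affine $L$ the multiplier

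$$
W=\begin{bmatrix}-L_*\\ O\end{bmatrix}\qquad\text{gives}\qquad S(v)=\begin{bmatrix}2L(v)&O\\ O&O\end{bmatrix}.
$$

Adding the multipliers of $L$ and $\eta I+N$ certifies their sum $\Phi$. □

## 5. Example

The exponent in Theorem 5 cannot be increased in general. Consider

$$
\text{minimize } x\quad\text{subject to}\quad x+\theta_1\theta_2\ge0\quad(\forall\theta\in[0,1]^2).
$$

Assumption 1 holds, $d=(1,1)$, and $\min P=0$. Divide the square into squares of side $h=1/k$ for a positive integer $k$, so that $r=h/2$.

Let $x$ be feasible for $P(\Delta)$. By Lemma 2 applied to the subregion $[0,h]^2$, the polynomial $x+h^2\theta_1\theta_2$ is certified on $\{0,1\}^2$. Order the monomials as $1,\theta_1,\theta_2,\theta_1\theta_2$. For $z\in\mathbb R^4$,

$$
z^{\mathrm T}Gz=2xz_1^2+2h^2z_1z_4,\qquad H(v)^{\mathrm T}z=(z_2-v_1z_1,\ z_3-v_2z_1,\ z_4-v_2z_2)^{\mathrm T}.
$$

To the vertices $v=(0,0),\ (1,0),\ (0,1)$ assign, respectively, the vectors

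$$
z_v=(-18,-3,-3,1)^{\mathrm T},\qquad(9,6,-3,1)^{\mathrm T},\qquad(9,-3,6,-2)^{\mathrm T}.
$$

They sum to zero, and $H(v)^{\mathrm T}z_v=(-3,-3,1)^{\mathrm T}$ in all three cases. The multiplier therefore drops out of the sum

$$
0\le\sum_v z_v^{\mathrm T}S(v)z_v=2(486x-27h^2).
$$

Thus $x\ge h^2/18$, and $\min P(\Delta)-\min P\ge2r^2/9$ for every $k$.

## 6. Conclusion

Oishi's error bound follows from a change of origin, a block-diagonalizing multiplier, and the triangle inequality, together with convexity of the perturbed optimal value. For strictly feasible problems with bounded level sets and sufficiently fine divisions, the same lemmas give an error of order $r^2$. This is the best order valid for all such problems.
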